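# Non-selection in the vanishing regularization limit of forward-looking replicator dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract***

Forward-looking replicator dynamics couple an evolutionary game with a static Hamilton–Jacobi–Bellman equation and a budget for exploration. Their well-posedness theory adds a small regularization term to the budget. We show that this term cannot in general be removed by passing to the limit. Given a finite discount rate, a budget, a time horizon, and a small margin $\theta>0$, we construct a matrix game whose actions form $k\ge3$ groups. From an open set of initial states, the Lagrangian multiplier of the unregularized dynamic vanishes before time $\theta$. Consider any path of group shares that starts at a prescribed point, keeps all shares at least $\theta$, and uses at most the fraction $1-\theta$ of the budget. After time $\theta$, this path is exactly a subsequential limit of the regularized solutions from each of those initial states. The result is sharp up to the margin: in every matrix game all limits respect the budget, and for myopic agents the limit is unique. In the same game, sensitivity to initial data is exponential in a negative power of the regularization parameter. This matches an upper bound for solutions that stay away from the boundary of the simplex.

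# 1. Introduction

## 1.1 Study background

In a classical evolutionary game dynamic (EGD), agents revise their actions by comparing current utilities [5]. Yoshioka [12] introduced a forward-looking EGD in which they compare values instead. The value function solves a static Hamilton–Jacobi–Bellman (HJB) equation with discount rate $\delta$, and a Lagrangian multiplier $\eta$ holds the cost of revision at a budget $\varepsilon$.

This model is singular when all actions earn the same utility, since no positive multiplier then makes agents spend the budget. For the replicator and Brown–von Neumann–Nash (BNN) protocols, a term $\chi/\eta^{2+\xi}$ with a small $\chi>0$ was therefore added to the cost. Proposition 1 of [12] gives existence and uniqueness for $\chi>0$, $\xi=0$, and large $\delta$. The computations in [12] fail for $\chi=0$, and that paper asks whether $\eta$ can vanish in finite time and how this depends on $\chi$. A regularized budget also appears in the later work of Yoshioka and Tanaka [13] on logit dynamics. One would like to remove the artificial parameter by defining the unregularized dynamic as the limit $\chi\to0$.

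Such limits have been examined for other singular equations. Drivas and Mailybaev [7] studied ordinary differential equations with an isolated non-Lipschitz point. In the generic situations they consider, regularization selects one continuation or a strongly constrained family. Drivas, Mailybaev, and Raibekas [8] obtained selection of a probability law. Colombo, Crippa, and Sorella [6] showed that vanishing diffusivity can select two different solutions of a transport equation. These results do not settle the present question. Here the model dictates both the singularity and its regularization, and only the utility can be chosen.

## 1.2 Aim and contribution

We determine how much predictive power survives the limit $\chi\to0$ for the replicator protocol in matrix games.

First, we give three bounds that hold in every such game. All limits satisfy a speed limit set by the budget. The limit is unique for myopic agents ($\delta=\infty$). Away from the boundary of the simplex, errors in the initial state grow by at most a factor $\exp(Ct\chi^{-1/(2+\xi)})$.

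Second, we prove our main result: for every finite $\delta$, the speed limit is essentially the only general restriction on group shares. In one game and from one initial state, every path of group shares that respects the budget and avoids the boundary, both with a prescribed margin, is selected by some sequence $\chi\to0$ after a short initial period. The set of limits is thus infinite-dimensional. The initial state can be any point of an open set.

Third, we show that the same game attains the exponential growth of errors, up to the constant in the exponent.

The construction uses several known ideas. Steering slow variables by the symbolic dynamics of a fast system follows Brännström and Gelfreich [3] and Brännström, De Simone, and Gelfreich [2]. They choose the orbit according to the path, whereas our main result fixes the initial state and varies only $\chi$. Iterating a map with two clocked registers is a device of Branicky [4]. We also use approximation by ridge functions [10] and the usual cone and nested-interval arguments [9].

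Andrade, Frongillo, and Piliouras [1] showed that classical replicator dynamics can approximate general flows. Complexity of that kind cannot by itself give our result, because the myopic limit always exists. The new ingredient is to let the quadratic term of the HJB equation drive the fast system, and to detect $\chi$ by comparing that term with the linear one.

## 1.3 Structure of this paper

**Section 2** recalls the model. **Section 3** states the results, and **Section 4** constructs the game. **Section 5** concludes. All proofs are in the **Appendix**.

# 2. Evolutionary game dynamics

Let $\Delta_M$ be the probability simplex in $\mathbb R^M$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm, and $(x)_+=\max\{x,0\}$. The variance of a vector under $\mu\in\Delta_M$ is $\operatorname{Var}_\mu$, and $\mathbf 1^\perp$ is the space of vectors with zero sum.

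## 2.1 Forward-looking replicator model

Fix an $M\times M$ payoff matrix $A$ and parameters $\delta\in(0,\infty]$, $\varepsilon>0$, $\xi\ge0$, and $\chi\ge0$. At a state $\mu\in\Delta_M$, the value $\Phi$ and the multiplier $\eta>0$ solve

$$\Phi_i=(A\mu)_i+\frac1{2\delta\eta}\sum_j\mu_j(\Phi_j-\Phi_i)_+^2, \tag{1}$$

$$\frac1{2\eta^2}\sum_{i,j}\mu_i\mu_j(\Phi_j-\Phi_i)_+^2+\frac{\chi}{\eta^{2+\xi}}=\varepsilon . \tag{2}$$

The state evolves by

$$\dot\mu_i=\mu_i\big(v_i-\langle\mu,v\rangle\big),\qquad v=\Phi/\eta . \tag{3}$$

These are Eqs. (34), (29), and (26) of [12] for the replicator protocol. The myopic case $\delta=\infty$ means $\Phi=A\mu$. By (2),

$$\eta\ge\underline\eta:=(\chi/\varepsilon)^{1/(2+\xi)} .$$

***Remark 1*** Matrix games are contained in the continuous-action setting of [12]. Take disjoint closed intervals $\Omega_i\subset[0,1]$ and a smooth partition of unity $(\phi_i)$ with $\phi_i=1$ on $\Omega_i$. After a constant is added, the utility $U(x,\mu)=\sum_{i,j}A_{ij}\phi_i(x)\int\phi_j\,\mathrm d\mu$ satisfies (A2)–(A4) of [12], the assumptions used in its Proposition 1. For an initial measure carried by $\bigcup_i\Omega_i$, the masses of the intervals follow (1)–(3). Our examples can therefore be given smooth kernels and smooth initial densities.

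## 2.2 Exploration cost of a path

For a probability vector $p$ and a velocity $P\in\mathbf 1^\perp$, define

$$\mathcal C(p,P)=\frac12\sum_i\frac{P_i^2}{p_i},$$

with $0/0=0$ and $x/0=\infty$ for $x>0$. This is half the squared speed in the Shahshahani metric [11]. The first term of (2) equals $\frac12\operatorname{Var}_\mu(v)=\mathcal C(\mu,\dot\mu)$. Hence every solution satisfies

$$\mathcal C(\mu,\dot\mu)\le\varepsilon,\qquad \sum_i|\dot\mu_i|\le\sqrt{2\varepsilon}. \tag{4}$$

For $k\le M$, we observe the population through the group shares

$$\pi\mu=(\mu_1,\dots,\mu_{k-1},\ \mu_k+\dots+\mu_M)\in\Delta_k .$$

# 3. Mathematical analysis

## 3.1 Preparation

The lower bound on $\delta$ required in [12] diverges as $\chi\to0$. The following elementary lemma lets us keep $\delta$ fixed.

***Lemma 1***

*(a) For $\mu\in\mathbb R_+^M$ and $u\in\mathbb R^M$, the system*

$$v_i=u_i+g_i,\qquad g_i:=\frac1{2\delta}\sum_j\mu_j(v_j-v_i)_+^2 \tag{5}$$

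*has a unique solution $v=S_\mu(u)$. This solution is $C^1$ in $(\mu,u)$, and adding a constant to $u$ adds the same constant to $v$. The entries of $v$ are ordered like those of $u$, and $|v_i-v_j|\le|u_i-u_j|$.*

*(b) Let $\mu\in\Delta_M$ and $\zeta\ge0$. If $\zeta=0$, assume that $u$ is not constant on the support of $\mu$. Then*

$$G(\rho):=\tfrac12\operatorname{Var}_\mu\big(S_\mu(\rho u)\big)+\varepsilon(\rho\zeta)^{2+\xi} \tag{6}$$

*satisfies $\rho G'(\rho)\ge G(\rho)>0$ for $\rho>0$. The equation $G(\rho)=\varepsilon$ has a unique positive root $\rho(\mu,u,\zeta)$, which is $C^1$ in its arguments.*

The solution of (1)–(2) is given by $1/\eta=\rho(\mu,A\mu,\underline\eta)$ and $v=S_\mu(A\mu/\eta)$. For $\chi>0$, equation (3) thus has a unique global solution $\mu^\chi$, which depends continuously on $\chi$ and the initial state. For $\chi=0$, a unique solution exists as long as $A\mu$ is not constant on the support of $\mu$.

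Fix $T>0$ and an initial state. A *limit point* is a uniform limit on $[0,T]$ of $\mu^\chi$ along some sequence $\chi\downarrow0$.

## 3.2 Upper bounds

***Proposition 1***

*The following statements hold for every matrix game, $\delta\in(0,\infty]$, $\varepsilon>0$, and $\xi\ge0$.*

*(a) Limit points exist. Every limit point $\mu$ is Lipschitz continuous and satisfies $\mathcal C(\pi\mu,\pi\dot\mu)\le\varepsilon$ almost everywhere.*

*(b) If $\delta=\infty$, each initial state has exactly one limit point.*

*(c) For each $\underline\mu>0$ there is a constant $C$, independent of $\chi\in(0,\varepsilon]$, such that any two solutions whose entries stay at least $\underline\mu$ on $[0,t]$ satisfy*

$$|\mu(t)-\tilde\mu(t)|\le e^{Ct/\underline\eta}\,|\mu(0)-\tilde\mu(0)| .$$

## 3.3 Non-selection

***Assumption 1***

*We fix $\delta\in(0,\infty)$, $\varepsilon>0$, $\xi\ge0$, $T>0$, an integer $k\ge3$, a margin $0<\theta<\min\{1/k,T\}$, and $p^0\in\Delta_k$ with $\min_ip^0_i\ge\theta$.*

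An absolutely continuous path $p^*:[0,T]\to\Delta_k$ is *admissible* if

$$p^*(0)=p^0,\qquad \min_ip_i^*(t)\ge\theta\ \text{ for all }t,\qquad \mathcal C(p^*,\dot p^*)\le(1-\theta)\varepsilon\ \text{ a.e.}$$

***Proposition 2***

*Under **Assumption 1**, there are a matrix game $A$ with $M>k$ actions and rank at most $k+5$, and a nonempty open set $\mathcal O$ in the interior of $\Delta_M$, with the following properties. Every $\mu(0)\in\mathcal O$ satisfies $|\pi\mu(0)-p^0|\le\theta$, and from every such initial state:*

*(a) The solution for $\chi=0$ has a maximal interval of existence $[0,t_*)$ with $t_*<\theta$. As $t\uparrow t_*$, we have $\eta\to0$ and $A\mu\to0$.*

*(b) For every admissible path $p^*$, there is a limit point $\mu$ such that*

$$\pi\mu(t)=p^*(t)\quad\text{and}\quad A\mu(t)=0\qquad\text{for all }t\in[\theta,T].$$

The game and the initial state are chosen before the path. Each limit in (b) moves inside the set of Nash equilibria, at any speed up to almost the largest one allowed by **Proposition 1(a)**.

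In the proof, the payoffs oscillate while their amplitude shrinks geometrically. For $\chi=0$ they collapse in finite time. For $\chi>0$ the collapse is interrupted at an amplitude of order $\underline\eta$, and a number depending on $\chi$ is written into a fast variable. An expanding map then reads off the digits of that number. Each digit raises or lowers the amplitude and selects a direction of motion. Choosing the digits one at a time determines a suitable $\chi$.

## 3.4 Lower bound on sensitivity

***Proposition 3***

*For the game constructed for **Proposition 2**, there are $c_0,\underline\mu>0$ with the following property. Let $p^*$ and $\tilde p^*$ be admissible paths that agree on $[0,t_1]$, where $0<t_1<T$, and let $\kappa>0$. For every sufficiently small $\chi>0$, there are two solutions $\mu,\tilde\mu$ with this $\chi$ and with entries at least $\underline\mu$ on $[0,T]$ such that*

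$$|\mu(0)-\tilde\mu(0)|\le e^{-c_0t_1/\underline\eta},\qquad \sup_{[\theta,T]}|\pi\mu-p^*|\le\kappa,\qquad \sup_{[\theta,T]}|\pi\tilde\mu-\tilde p^*|\le\kappa .$$

Take $t_1=T/2$ and paths with different endpoints. Together with **Proposition 1(c)**, this shows that the worst amplification of initial errors among such solutions is $\exp\big(\Theta(\chi^{-1/(2+\xi)})\big)$. Here the initial states depend on $\chi$.

## 3.5 Some remarks

For myopic agents, $\chi$ only changes the speed along a fixed orbit. For finite $\delta$, it also changes the relative size of the two terms in (1), and hence the orbit itself. This accounts for the contrast between **Propositions 1(b) and 2(b)**.

The game depends on the data in **Assumption 1**, and we do not estimate its number of actions. The sequences in **Proposition 2** are specially chosen, so we make no claim about a randomly chosen small $\chi$. **Proposition 2(a)** shows that the multiplier can vanish in finite time, but it does not decide this for the particular utility computed in [12].

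# 4. Construction of the game

**Assumption 1** is in force throughout this section.

## 4.1 Directions of motion

Let $\Sigma$ be the unit sphere of $\mathbf 1^\perp\subset\mathbb R^k$. It is connected because $k\ge3$. For an interior $p\in\Delta_k$, a nonconstant $w\in\mathbb R^k$, and $\zeta\ge0$, set

$$P_i(p,w,\zeta)=p_i\big(v_i-\langle p,v\rangle\big),\qquad v=S_p\big(\rho(p,w,\zeta)\,w\big).$$

***Lemma 2***

*There are $c\in(0,\theta/4)$ and finitely many $w^j\in\Sigma$ with the following property. For each $\bar p\in\Delta_k$ with $\min_i\bar p_i\ge\theta$ and each $e\in\mathbf 1^\perp$, one can choose $j$ so that*

$$\langle e,P_1-P_2\rangle\le-c|e|$$

*for all $P_1,P_2\in\mathbf 1^\perp$ that satisfy the following two conditions:*

- *$|P_1-P(p,w,\zeta)|\le c$ for some $p\in\Delta_k$, $w$, and $\zeta$ with $|p-\bar p|\le c$, $|w-w^j|\le c$, and $0\le\zeta\le c$;*
- *$\mathcal C(p',P_2)\le(1-\theta)\varepsilon$ for some $p'\in\Delta_k$ with $|p'-\bar p|\le c$.*

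We also fix

$$\bar\rho=1+\max\{\rho(p,w,0):\min_ip_i\ge\theta/4,\ \operatorname{dist}(w,\Sigma)\le1/2\},\qquad \bar z=2e^{5\bar\rho(T+1)},\qquad c_1=\frac{c}{20\bar z}.$$

## 4.2 A model for the payoffs

Choose disjoint closed intervals $H_j\subset(2,3)$, one for each $w^j$. In the interior of each $H_j$, choose sixteen disjoint closed intervals of positive length at most $1/2$, called *branches*. Give eight of them the label $(j,+)$ and eight the label $(j,-)$.

Choose smooth functions $f_1,f_2,f_3:\mathbb R\to\mathbb R$ as in **Table 1**. Choose also a smooth map $w^*:\mathbb R\to\Sigma$ equal to $w^j$ on $H_j$.

**Table 1.** Prescribed values of $f_1,f_2,f_3$.

| On a neighborhood of | $f_1$ | $f_2$ | $f_3$ |
|---|---|---|---|
| $[-1,1]$ | $0$ | $-4$ | $1$ |
| a branch labeled $(j,\pm)$ | affine, mapping the branch onto $[1,4]$ | $\pm1$ | $0$ |

Let $\Lambda$ be large and $\iota\in(0,1)$ small. Let $\varphi_1,\varphi_2,\psi\ge0$ be smooth $3$-periodic functions, supported modulo $3$ in $(0,1)$, $(1,2)$, and $(2,3)$, respectively, with

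$$\int_0^1\varphi_1=\int_1^2\varphi_2=1,\qquad \iota\int_2^3e^{\psi}=1 .$$

Write a point of $\mathbb R^{k+4}$ as

$$q=\big(R\cos(2\pi\tau/3),\ R\sin(2\pi\tau/3),\ \alpha,\ \beta,\ w\big),$$

and put $\omega=(R-1,\ w-w^*(\beta))$. Near $R=1$, the variables $(\tau,\alpha,\beta,\omega)$ are smooth coordinates. With one more variable $s$, consider

$$
\begin{aligned}
&\frac{\mathrm d\tau}{\mathrm d\sigma}=1,\qquad
\frac{\mathrm d\beta}{\mathrm d\sigma}=\Lambda\varphi_1(\tau)(\alpha-\beta),\qquad
\frac{\mathrm d\alpha}{\mathrm d\sigma}=\Lambda\varphi_2(\tau)\big(f_1(\beta)-\alpha\big),\\
&\frac{\mathrm d\omega}{\mathrm d\sigma}=-\Lambda\omega,\qquad
\frac{\mathrm ds}{\mathrm d\sigma}=\varphi_2(\tau)f_2(\beta)-\psi'(\tau)f_3(\beta).
\end{aligned} \tag{7}
$$

A period has three phases. The first copies $\alpha$ into $\beta$. The second replaces $\alpha$ by $f_1(\beta)$ and adds $f_2(\beta)$ to $s$. The third lowers $s$ temporarily if $f_3(\beta)=1$.

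Put $\lambda=e^s$, $Q=(1,q)$, and $Y=\lambda Q\in\mathbb R^{k+5}$. We call $\lambda=Y_0$ the *amplitude*. In these variables (7) reads $\mathrm dY/\mathrm d\sigma=\lambda F(q)$, with $F$ smooth near $R=1$. We extend $F$ smoothly to $\mathbb R^{k+4}$.

## 4.3 The payoff matrix

***Lemma 3***

*On any closed ball, $F$ can be approximated arbitrarily well in $C^1$ by finite sums $\sum_{a\in\mathcal A}d_a(\ell_a(Q))_+^2$. Here $d_a\in\mathbb R^{k+5}$, the $\ell_a$ are linear forms on $\mathbb R^{k+5}$, and*

$$\sum_{a\in\mathcal A}d_a\ell_a(Y)=0,\qquad \sum_{a\in\mathcal A}d_a\ell_a(Y)\ell_a(Y')=0\qquad\text{for all }Y,Y'. \tag{8}$$

Take such a family. Add $k+5$ further indices with $\ell_a=0$ and with $d_a$ running through the standard basis. We call them *clones*. They change neither the sum nor (8), and they will be used to set the initial data.

The game has $k$ *ordinary* actions, followed by *auxiliary* actions indexed by $\{0,*\}\cup\mathcal A$. Denote the auxiliary masses by $m_a$, and set $\ell_0=0$ and $\ell_*(Y)=Y_0$. For a small $\nu>0$, define the linear map

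$$y(\mu)=\nu^{-7}\sum_{a\in\mathcal A}d_a(m_a-\nu m_0)+\frac{\iota}{2\delta}\,\nu^{-4}(\nu m_0-m_*)\,\mathbf e_\alpha , \tag{9}$$

where $\mathbf e_\alpha$ is the basis vector of the coordinate $\alpha$. The payoffs are

$$(A\mu)_i=y_{w_i}(\mu)\quad(i\le k),\qquad (A\mu)_a=3y_0(\mu)-\nu^2\ell_a\big(y(\mu)\big)\quad(a\text{ auxiliary}). \tag{10}$$

Here $y_{w_i}$ is the entry of $y$ in the position of $w_i$. Since $A$ factors through $y$, its rank is at most $k+5$.

## 4.4 The return map

Along a solution of (1)–(3), define $p,z,b_a,\lambda,q,\rho$ by

$$p=\pi\mu,\qquad m_0=\nu z,\qquad m_a=\nu^2ze^{b_a}\ \ (a\ne0),\qquad Y=y/z=\lambda(1,q),\qquad \rho=z\lambda/\eta .$$

Introduce also

$$L(t)=\int_0^t\rho\,Q\,\mathrm dt',\qquad I_a=\nu^{-5}\big(b_a+\nu^2\ell_a(L)\big),\qquad l=\log\underline\eta,\qquad \zeta=\underline\eta/\lambda=e^{l-s}.$$

The *slow variables* are $Z=(p,z,L,I,t,l)$. For $\chi=0$ we set $\zeta=0$ and omit $l$.

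A *section* is a time at which $\tau\equiv0\pmod 3$. A *cycle* is the motion between consecutive sections. The state at a section is $X=(\alpha,\beta,\omega,s,Z)$. Given $\gamma,B>0$, let $\mathcal D$ be the set of states with $\alpha$ in $[-1,1]$ or in a branch, and with

$$\lambda\le\nu,\qquad \zeta\le5,\qquad \min_ip_i\ge\theta/2, \tag{11}$$

$$|\beta|\le4,\qquad \|\omega\|\le\gamma,\qquad 1/\bar z\le z\le\bar z,\qquad \|L\|,\|I\|\le B. \tag{12}$$

Each connected component of $\mathcal D$ is convex. Fix $\gamma\le\min\{10^{-2},c/(2\sqrt k)\}$ so small that the $3\gamma$-neighborhood of each branch lies in its interval $H_j$.

***Lemma 4***

*One can choose $\Lambda$, $\iota$, the family $(\ell_a,d_a)$, and constants $B,C$ so that the following holds for all sufficiently small $\nu$.*

*(a) A solution at a section with $X\in\mathcal D$ completes a cycle. Its next state is*

$$
\begin{aligned}
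&\alpha'=f_1(\alpha)+f_3(\alpha)\,e^4\zeta/z^2+E_\alpha,\qquad \beta'=\alpha+E_\beta,\qquad \omega'=E_\omega,\\
&s'=s+f_2(\alpha)+E_s,\qquad Z'=Z+E_Z .
\end{aligned} \tag{13}
$$

*The errors are $C^1$ functions of $X\in\mathcal D$. In the maximum norm, $E_\alpha,E_\beta,E_\omega,E_s$ and their derivatives are bounded by $\gamma$. The error $E_Z$ and its derivative are bounded by $C\lambda$.*

*(b) Let $\lambda$ be the amplitude at the start of the cycle. The cycle lasts between $\lambda/C$ and $C\lambda$. During it, $\eta$ and $\|A\mu\|$ are at most $C\lambda$.*

*(c) Suppose that the cycle starts with $\alpha$ in a branch of $H_j$, with $\beta$ within $\gamma$ of a branch of $H_j$, and with $\zeta\le3c_1$. Then throughout the cycle*

$$|w-w^j|\le c,\qquad \zeta/z\le c,\qquad |\dot p-P(p,w,\zeta/z)|\le c .$$

*(d) Suppose that $z(0)\in[1/2,2]$ and $\|I(0)\|\le1$. If all cycles so far started in $\mathcal D$ and the last one ends at a time $t\le T+1$, then (12) holds at its end.*

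*These statements also hold for a first cycle that runs from a phase $\tau$ sufficiently close to $0$ until $\tau=3$.*

# 5. Conclusion

For the forward-looking replicator model, vanishing regularization is not a selection principle at any finite discount rate. Up to an arbitrarily small margin, the exploration budget is the only restriction on limiting group shares that holds across all matrix games. The regularized model is well posed, but its sensitivity to initial data can be exponential in $\chi^{-1/(2+\xi)}$.

A general definition of the unregularized dynamic through $\chi\to0$ therefore needs structural assumptions on the game beyond smoothness. The BNN protocol, the smallest number of actions needed, and the statistics of solutions for random $\chi$ are not addressed here.

# Appendix

## A.1 Proofs of the lemmas

***Proof of Lemma 1***

The case $\delta=\infty$ is immediate, so let $\delta<\infty$.

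***Step 1. The HJB equation***

For any solution $v$, the entry $u_i$ is the value at $x=v_i$ of the function

$$x\mapsto x-\frac1{2\delta}\sum_j\mu_j(v_j-x)_+^2 ,$$

whose derivative is at least $1$. This gives the ordering and the bound on differences.

Sort $u$ in decreasing order. Then $v_1=u_1$, and $v_i$ must be the unique root of $x-\frac1{2\delta}\sum_{j<i}\mu_j(v_j-x)_+^2=u_i$. Conversely, this recursion gives $v_i\le v_{i-1}$, so it solves (5). The statement about adding constants follows from uniqueness.

The Jacobian $\mathbb M$ of $v\mapsto v-g$ acts by

$$(\mathbb Mx)_i=x_i+\frac1\delta\sum_j\mu_j(v_j-v_i)_+(x_i-x_j).$$

Its off-diagonal entries are nonpositive and its row sums equal $1$. It is therefore invertible, and $\mathbb M^{-1}$ is a stochastic matrix. The implicit function theorem gives the $C^1$ dependence.

***Step 2. The cost constraint***

Let $v=S_\mu(\rho u)$. Then $\mathbb Mv=v-2g=\rho u-g$ and $\mathbb M(\rho\,\partial_\rho v)=\rho u$. Hence

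$$\rho\,\partial_\rho v=v+\mathbb M^{-1}g,\qquad \rho\,\partial_\rho g=g+\mathbb M^{-1}g\ge g . \tag{14}$$

Since $\frac12\operatorname{Var}_\mu(v)=\delta\langle\mu,g\rangle$, we obtain $\rho G'\ge G$. The hypothesis and (a) give $G>0$ and $G(0+)=0$. Thus $G$ increases from $0$ to $\infty$ with positive derivative, and the implicit function theorem applies to its root. □

***Proof of Lemma 2***

We may assume $|e|=1$. Then $\operatorname{Var}_{\bar p}(e)\ge\theta$. The vector $v=-\big(2\varepsilon/\operatorname{Var}_{\bar p}(e)\big)^{1/2}e$ has variance $2\varepsilon$ under $\bar p$. The corresponding $u=v-g$ in (5) is nonconstant, so it equals $\rho\bar w$ plus a constant, with $\rho>0$ and $\bar w\in\Sigma$. By the uniqueness in **Lemma 1**,

$$\langle e,P(\bar p,\bar w,0)\rangle=-\sqrt{2\varepsilon\operatorname{Var}_{\bar p}(e)} .$$

The Cauchy–Schwarz inequality gives

$$|\langle e,P_2\rangle|\le\sqrt{2(1-\theta)\varepsilon\operatorname{Var}_{p'}(e)} .$$

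At $p'=\bar p$, the two magnitudes differ by at least $(1-\sqrt{1-\theta})\sqrt{2\varepsilon\theta}$. The functions involved are uniformly continuous on the relevant compact sets. It therefore suffices to take a fine finite net $(w^j)$ of $\Sigma$ and a small $c$. □

***Proof of Lemma 3***

We treat each component of $F$ separately. For a linear form $\ell$, give the four forms $2\ell,-2\ell,\ell,-\ell$ the weights $\frac12,-\frac12,-1,1$. These satisfy (8), and the weighted sum of their squared positive parts is $\ell|\ell|$.

For $f\in C_c^\infty(\mathbb R)$,

$$f(x)=\frac14\int(x-r)|x-r|\,f'''(r)\,\mathrm dr ,$$

and the Riemann sums of this integral converge in $C^1$ on compact sets. Substituting $x=\langle b,q\rangle$ shows that the closed span of the functions $\ell(Q)|\ell(Q)|$ contains every power of $\langle b,q\rangle$, for every $b\in\mathbb R^{k+4}$. These powers span the polynomials, which are dense in $C^1$ of a ball. □

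***Proof of Lemma 4***

***Step 1. Exact equations for the auxiliary actions***

Restrict $(q,\zeta,p,z,L,I)$ to a compact set on which $\zeta\ge0$, $z>0$, $\min_ip_i\ge\theta/4$, and $\operatorname{dist}(w,\Sigma)\le1/2$. Call a function *regular* if it is $C^1$ in these variables and $\nu$, up to and including $\nu=0$.

We have $b_a=-\nu^2\ell_a(L)+\nu^5I_a$. Hence $\mu$ is regular, and it equals $(p,0)$ at $\nu=0$. By (10), $A\mu=z\lambda\hat u$, where

$$\hat u_i=w_i,\qquad \hat u_a=3-\nu^2\ell_a(Q).$$

Thus $\rho=\rho(\mu,\hat u,\zeta/z)$ and $v=S_\mu(\rho\hat u)$. By **Lemma 1**, the functions $\rho,v,\dot p,\dot z,\dot L$ are regular. At $\nu=0$ we have $\rho=\rho(p,w,\zeta/z)$ and $\dot p=P(p,w,\zeta/z)$.

For small $\nu$, we have $|\hat u_i|\le3/2$ and $\hat u_a\in[5/2,7/2]$. By the ordering in **Lemma 1**, the equations (5) for the auxiliary actions then involve only auxiliary actions. Substituting $v_a=3\rho+\nu^2\rho V_a$ into them gives

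$$V=S_{\nu^2\rho m}\big((-\ell_a(Q))_a\big).$$

So $V$ is regular, and $V_a=-\ell_a(Q)$ at $\nu=0$. Subtracting the equation for $v_0$ from that for $v_a$ yields

$$\dot b_a=v_a-v_0=-\nu^2\rho\,\ell_a(Q)+\nu^5\frac{z\rho^2}{2\delta}\,\mathcal N_a ,$$

where

$$\mathcal N_a=(V_0-V_a)_+^2+\nu\sum_{a'\ne0}e^{b_{a'}}\big[(V_{a'}-V_a)_+^2-(V_{a'}-V_0)_+^2\big].$$

Therefore $\dot I_a=z\rho^2\mathcal N_a/(2\delta)$. The function $\mathcal N_a$ is regular and equals $(\ell_a(Q))_+^2$ at $\nu=0$.

***Step 2. Cancellation of the singular terms***

By (9),

$$Y=\nu^{-5}\sum_{a\in\mathcal A}d_a(e^{b_a}-1)+\frac{\iota}{2\delta}\,\nu^{-2}(1-e^{b_*})\,\mathbf e_\alpha . \tag{15}$$

Write $e^{b_a}=1-\nu^2\ell_a(L)+\nu^4r_a$, with $r_a$ regular. When (15) is differentiated, the terms of orders $\nu^{-3}$ and $\nu^{-1}$ vanish by (8). What remains is

$$\dot Y=\sum_{a\in\mathcal A}d_a\big(e^{b_a}\dot I_a-\nu\rho\,r_a\ell_a(Q)\big)+\frac{\iota}{2\delta}\,e^{b_*}\big(\rho-\nu^3\dot I_*\big)\mathbf e_\alpha .$$

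Change time by $\mathrm d\sigma/\mathrm dt=z\rho^2/(2\delta\lambda)$. We obtain the closed system

$$\frac1\lambda\frac{\mathrm dY}{\mathrm d\sigma}=\sum_{a\in\mathcal A}d_a(\ell_a(Q))_+^2+\frac{\iota\,\mathbf e_\alpha}{z\,\rho(p,w,\zeta/z)}+\mathcal R,\qquad \frac{\mathrm dZ}{\mathrm d\sigma}=\lambda\mathcal H . \tag{16}$$

Here $\mathcal R$ and $\mathcal H$ are regular, and $\mathcal R=0$ at $\nu=0$. In particular, as $\nu\to0$, $\mathcal R$ tends to zero in $C^1$ with respect to the other variables.

***Step 3. The ideal cycle***

Define the *ideal system* as (7), with $Z$ frozen and with $\iota/(z\rho(p,w,\zeta/z))$ added to $\mathrm d\alpha/\mathrm d\sigma$.

Let $\Gamma(p,w,\zeta)=1/\rho(p,w,\zeta)-\zeta$. We claim that $\Gamma$, $\partial_p\Gamma$, $\partial_w\Gamma$, and $\zeta\partial_\zeta\Gamma$ are bounded uniformly in $\zeta\ge0$. For bounded $\zeta$ this follows from **Lemma 1**.

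For large $\zeta$, the root satisfies $\rho\le1/\zeta$. The identity $S_p(\rho w)=\rho S_{\rho p}(w)$ turns $G(\rho)=\varepsilon$ into

$$\rho\zeta=1-\rho^2W(\rho,p,w),$$

with $W$ of class $C^1$ near $\rho=0$. Hence $1/\zeta=\rho/(1-\rho^2W)$. By the implicit function theorem, $\rho$ and $\Gamma=\rho W$ are $C^1$ functions of $(1/\zeta,p,w)$ up to $1/\zeta=0$. This proves the claim.

The added term is therefore $\iota\zeta/z^2$, plus a term that is $O(\iota)$ in $C^1$ with respect to $X$.

Start from $X\in\mathcal D$, and first omit the added term. The first phase ends with

$$\beta_1=\alpha+e^{-\Lambda}(\beta-\alpha).$$

For large $\Lambda$, this point lies in the neighborhood specified in **Table 1**. The second phase sends $\alpha$ to $f_1(\beta_1)+e^{-\Lambda}(\alpha-f_1(\beta_1))$ and adds exactly $f_2(\alpha)$ to $s$. In these two phases $\zeta\le5e^4$. For fixed $\Lambda$, restoring the added term thus changes the result by $O(\iota)$ in $C^1$.

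In the third phase, $\beta$ is constant and $f_3$ is constant near it. If $f_3=0$, then $s$ is constant and $\alpha$ changes by $O(\iota)$ in $C^1$. If $f_3=1$, the current value of $\zeta$ is $e^{4+\psi(\tau)}$ times its value at the start of the cycle. Since $\iota\int_2^3e^\psi=1$, the variable $\alpha$ then gains $e^4\zeta/z^2+O(\iota)$ in $C^1$, where $\zeta$ is the starting value. In both cases the third phase has no net effect on $s$.

Over the cycle, $\omega$ is multiplied by $e^{-3\Lambda}$. Choosing $\Lambda$ large and then $\iota$ small, we obtain (13) for the ideal system, with $E_Z=0$ and the other errors at most $\gamma/2$ in $C^1$.

***Step 4. Perturbation***

Now fix $\Lambda$ and $\iota$. The values of $(q,\zeta,p,z)$ along all ideal cycles lie in a compact set that does not depend on $B$. Apply **Lemma 3** on a ball containing a neighborhood of these values of $q$.

At $\nu=0$, the rates $\dot L$ and $\dot I$ do not depend on $(L,I)$. Let $C_0$ exceed their maximum norms near this compact set by $1$, and put $B=1+C_0(T+1)$. Finally, take $\nu$ small.

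The system (16) is then as close as we wish to the ideal system in $C^1$. Indeed, during a cycle the amplitude is at most a constant times its starting value, which is at most $\nu$. The unbounded coordinates $s$ and $l$ cause no difficulty, because the equations depend on them only through the bounded quantities $\lambda=e^s$ and $\zeta=e^{l-s}$.

Since $\mathrm d\tau/\mathrm d\sigma$ is close to $1$, we can use $\tau$ as the independent variable. Gronwall's inequality for the system and its variational equation shows that the two flows are $C^1$-close over a period. Integrating the equation for $Z$ gives the bounds on $E_Z$. This proves (a). A small change of the initial phase is one more small perturbation.

On the compact set, $\rho$ and $z$ are bounded above and away from zero. Statement (b) follows from $\mathrm dt/\mathrm d\sigma=2\delta\lambda/(z\rho^2)$, $\eta=z\lambda/\rho$, and $A\mu=z\lambda\hat u$.

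In the situation of (c), $\beta$ stays within $\gamma$ of the segment between the starting values of $\beta$ and $\alpha$. It therefore stays in $H_j$. Moreover $\|\omega\|\le2\gamma$, $\zeta\le9c_1$, and $z\ge1/(2\bar z)$ throughout the cycle. Together with **Step 1**, this gives (c).

For (d), the bounds on $\beta$ and $\omega$ follow from (13), and those on $L$ and $I$ from the choice of $B$. The root $\rho(p,w,\zeta)$ decreases in $\zeta$, so $\rho\le\bar\rho$ for small $\nu$. By **Lemma 1(a)**, $|\dot z/z|=|v_0-\langle\mu,v\rangle|\le5\bar\rho$. This gives the bound on $z$. □

## A.2 Tracking a prescribed path

From now on, a subscript $n$ denotes the value at the $n$-th section. We consider families of solutions with $\chi>0$ that depend continuously on a real parameter and whose initial states are as in **Lemma 4(d)**. We need two observations.

**Refinement.** Suppose that $\alpha_n$ maps a compact parameter interval $J_n$ onto $[2,3]$, and that (11)–(12) hold on $J_n$. Choose a label $(j,\pm)$. Each of its eight branches is the exact image under $\alpha_n$ of a compact subinterval of $J_n$, and these subintervals are disjoint. On the shortest one, the range of $\alpha_{n+1}$ contains $[1+\gamma,4-\gamma]$ by (13). We thus find a compact interval $J_{n+1}\subset J_n$ on which $\alpha_n$ lies in a single branch with the chosen label, and for which

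$$\alpha_{n+1}(J_{n+1})=[2,3],\qquad |J_{n+1}|\le|J_n|/8 . \tag{17}$$

**Cone inequality.** Fix $h\in(0,1/2]$. Let $\Delta$ denote the difference between two members of the family, and put

$$O_n=\max\{|\Delta\beta_n|,\ \|\Delta\omega_n\|,\ |\Delta s_n|,\ h^{-1}\|\Delta Z_n\|\},\qquad D_n=O_n-|\Delta\alpha_n| .$$

Suppose that both states lie in $\mathcal D$, with $\alpha_n$ in the same branch and with $C\lambda_n\le\gamma h$. The slope of $f_1$ on a branch is at least $6$ in absolute value. By (13) and the mean value inequality,

$$O_{n+1}\le(1+\gamma)\big(O_n+|\Delta\alpha_n|\big),\qquad |\Delta\alpha_{n+1}|\ge6|\Delta\alpha_n|-\gamma\big(O_n+|\Delta\alpha_n|\big).$$

Consequently,

$$D_{n+1}\le(1+2\gamma)O_n-(5-2\gamma)|\Delta\alpha_n|\le2D_n . \tag{18}$$

***Lemma 5***

*There is a constant $C_*$ such that, for each sufficiently small $h>0$, some $\lambda_h>0$ has the following property. Let $p^*$ be admissible. Suppose that a family parametrized by $x$ in a compact interval $J$ satisfies (11)–(12) at section $n_0$, and that:*

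*(i) $\alpha_{n_0}(J)=[2,3]$;*

*(ii) every member has $\lambda_{n_0}\le\lambda_h$, $\zeta_{n_0}\le3c_1$, $t_{n_0}\le\theta/2$, and $|p(t_{n_0})-p^*(t_{n_0})|\le c\theta/4$;*

*(iii) every pair of members has $D_{n_0}\le|\Delta x|/|J|$.*

*Then some member satisfies $|p-p^*|\le C_*h$ on $[\theta,T]$. Its cycles from section $n_0$ until time $T$ start in $\mathcal D$, with*

$$\lambda_n\le\max\{\lambda_{n_0},\ e^5\underline\eta/c_1\}\le3e^5\lambda_{n_0}. \tag{19}$$

***Proof of Lemma 5***

Extend $p^*$ as a constant after $T$. Below, $C$ denotes constants independent of $h$, $\lambda_h$, $p^*$, and the family.

***Step 1. Choice of labels***

Starting from $J_{n_0}=J$, we apply refinement repeatedly. Let $\hat t_n$ and $\hat p_n$ be the time and the shares at section $n$ for the left endpoint of $J_n$.

Choose the sign $-$ if $\max_{J_n}\zeta_n\le c_1$, and the sign $+$ otherwise.

The index $j$ is updated only at *decision sections*. The first is $n_0$. After a decision section $n$, the next is the first $n'>n$ with $\hat t_{n'}\ge\hat t_n+h$. At a decision section, choose $j$ by **Lemma 2**, with $\bar p=p^*(\hat t_n)$ and the vector $\hat e=\hat p_n-\bar p$.

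Stop as soon as $t_n\ge T$ on all of $J_n$. The next two steps show by induction that (11), (19), and $\zeta_n\le3c_1$ hold on $J_n$ until then. **Lemma 4(d)** supplies (12).

***Step 2. Control of the amplitude***

Take $\lambda_h$ so small that (19) implies $\lambda_n\le\nu$ and $C\lambda_n\le\gamma h$. By (iii), (17), and (18), any two members of $J_n$ satisfy

$$D_n\le2^{n-n_0}8^{-(n-n_0)}\le1 .$$

Since $|\Delta\alpha_n|\le1$, we have $O_n\le2$. Hence

$$\|\Delta Z_n\|\le2h,\qquad |\Delta\log\zeta_n|\le3 . \tag{20}$$

If the sign $-$ is chosen, then $\lambda$ decreases and $\zeta_{n+1}\le e^{1+\gamma}c_1\le3c_1$.

If the sign $+$ is chosen, then $\zeta$ decreases. In this case (20) gives $\zeta_n\ge e^{-3}c_1$ on all of $J_n$. Therefore $\zeta_{n+1}\ge e^{-5}c_1$, which means $\lambda_{n+1}\le e^5\underline\eta/c_1$.

In both cases (19) and the bound $\zeta\le3c_1$ pass to the next section.

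***Step 3. Control of the shares***

Fix a member that has survived the refinements so far, and put $e(t)=p(t)-p^*(t)$. By (4) and admissibility, $|\dot e|\le C$.

For small $\lambda_h$, each cycle lasts at most $h$. By (20) and the definition of decision sections, between a decision section $n$ and the next one we have

$$|t-\hat t_n|\le4h,\qquad |p^*(t)-\bar p|\le Ch,\qquad |e(t)-\hat e|\le Ch .$$

Call the first cycle after each decision *exceptional*. There are at most $C/h$ exceptional cycles. Their total duration is at most $C\lambda_h/h$, which is at most $h$ for small $\lambda_h$.

Every other cycle satisfies the hypothesis of **Lemma 4(c)**, because $|\beta_n-\alpha_{n-1}|\le\gamma$. As long as $|e|\le c/2$, and provided $h$ is small, **Lemma 2** applies in such a cycle with $P_1=\dot p$ and $P_2=\dot p^*$. It gives, almost everywhere,

$$\langle e,\dot e\rangle\le\langle\hat e,\dot e\rangle+Ch\le-c|e|+Ch .$$

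Thus, for a suitable constant $C_1$, the function $(|e|-C_1h)_+$ decreases at a rate of at least $c/2$ whenever it is positive and the cycle is not exceptional. Using (ii), we obtain

$$|e(t)|\le\Big(\frac{c\theta}{4}-\frac c2\,(t-t_{n_0})\Big)_++C_*h . \tag{21}$$

For small $h$, the right-hand side is less than $c/2$, so $|e|$ never reaches $c/2$. In particular $\min_ip_i\ge\theta/2$, which closes the induction.

Each cycle lasts at least $\underline\eta/C$, and $\underline\eta$ has a positive minimum on $J$. The procedure therefore stops. By (20), all times involved are at most $T+3h\le T+1$. Every member of the final interval satisfies (21) up to time $T$. The first term of (21) vanishes for $t\ge\theta$, which proves the lemma. □

## A.3 Proofs of the propositions

***Proof of Proposition 1***

(a) By (4) and the Arzelà–Ascoli theorem, limit points exist and are Lipschitz continuous. The Cauchy–Schwarz inequality gives

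$$\mathcal C(\pi\mu^\chi,\pi\dot\mu^\chi)\le\mathcal C(\mu^\chi,\dot\mu^\chi)\le\varepsilon .$$

The set $\{(p,P):\mathcal C(p,P)\le\varepsilon\}$ is closed and convex. It therefore contains the average of $(\pi\mu^\chi,\pi\dot\mu^\chi)$ over any time interval. Pass to the limit in $\chi$, and then shrink the interval to a point of differentiability.

(b) Let $x(\sigma)$ solve the classical replicator equation from the given initial state, and let $V(\sigma)=\operatorname{Var}_{x(\sigma)}(Ax(\sigma))$. Let $\eta_\chi(\sigma)$ be the positive root of $V/(2\eta^2)+\chi/\eta^{2+\xi}=\varepsilon$. Then

$$\mu^\chi(t)=x(\sigma_\chi(t)),\qquad\text{where}\quad\int_0^{\sigma_\chi(t)}\eta_\chi\,\mathrm d\sigma=t .$$

As $\chi\downarrow0$, the function $\eta_\chi$ decreases to $\sqrt{V/(2\varepsilon)}$. Hence $\sigma_\chi(t)$ increases to a limit in $[0,\infty]$.

If this limit is finite, then $\mu^\chi(t)$ converges. If it is infinite, then $\int_0^\infty\sqrt V\,\mathrm d\sigma\le\sqrt{2\varepsilon}\,t$. Since $|\mathrm dx/\mathrm d\sigma|\le\sqrt V$, the orbit $x$ converges as $\sigma\to\infty$, and again $\mu^\chi(t)$ converges.

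(c) On the convex set $\{\min_i\mu_i\ge\underline\mu\}$, the inequality $\operatorname{Var}_\mu(v)\le2\varepsilon$ bounds all differences $v_i-v_j$, and hence $g$, independently of $\chi$. Put $\rho=1/\eta$.

At fixed $\rho$, differentiating (5) and using that $\mathbb M^{-1}$ is stochastic gives $\partial_\mu v=O(1+\rho)$. Therefore $\partial_\mu G=O(1+\rho)$. Since $\rho G'\ge\varepsilon$ at the root, the root satisfies $\partial_\mu\log\rho=O(1+\rho)$.

By (14), the differences between the entries of $\rho\,\partial_\rho v$ are bounded. The vector field (3) thus has derivative $O(1+\rho)$. For $\chi\le\varepsilon$ we have $1+\rho\le2/\underline\eta$, and Gronwall's inequality completes the proof. □

***Proof of Proposition 2***

***Step 1. Initial states***

Set $z=1$ and $p=p^0$, and set $b_a=0$ for all indices other than the clones. By (15), any $Y$ with $\|Y\|\le1/2$ is obtained by giving the clone of each coordinate $i$ the value $e^{b_a}=1+\nu^5Y_i$. For small $\nu$, this choice has $\|I(0)\|<1$.

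Take $\lambda=\nu/2$, $\tau=\alpha=\beta=0$, and $\omega=0$. Let $\mathcal O$ be a neighborhood of the resulting state so small that **Lemma 4** applies to the first cycle and

$$|\alpha|\le0.1,\qquad \|I\|\le1,\qquad |z-1|\le\nu,\qquad |p-p^0|\le\nu .$$

Fix an initial state in $\mathcal O$ and count it as section $0$.

In **Steps 2–4**, the amplitudes of the cycles considered have sum at most $3\nu$. By **Lemma 4**, the slow variables then move by at most $3C\nu$, with $C$ independent of $\nu$. We take $\nu$ so small that in these steps

$$z\in[0.99,1.01],\qquad t\le\theta/2,\qquad |p(t)-p^*(t)|\le c\theta/4$$

for every admissible $p^*$.

***Step 2. Collapse without regularization***

For $\chi=0$ we have $\zeta=0$. By (13) and induction, $|\alpha_n|\le0.1$ and $\lambda_n\le\nu e^{-3n}$ for all $n$. By **Lemma 4(b)**, the sections accumulate at some $t_*\le\theta/2$, and $\eta$ and $A\mu$ tend to zero there. At a state with $A\mu=0$, equations (1)–(2) with $\chi=0$ have no solution with $\eta>0$. This proves (a).

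***Step 3. Writing $\chi$ into $\alpha$***

We now use $l=\log\underline\eta$ as the parameter. Fix a large integer $N$, and put $K_n=e^4\zeta_n/z_n^2$. Call $l$ *good* if $|\alpha_n|<1$ and $K_n<4$ for all $n<N$.

For a good $l$, the first $N$ cycles start in $\mathcal D$. By (13), for $n<N$,

$$|\alpha_{n+1}-K_n|\le\gamma,\qquad |s_{n+1}-s_n+4|\le\gamma,\qquad K_{n+1}\ge50K_n .$$

It follows that

$$K_n\le0.08\quad(n\le N-2),\qquad |\alpha_n|\le0.1\quad(n\le N-1). \tag{22}$$

The good set is open and bounded above, and it contains all sufficiently negative $l$. Let $(-\infty,l^+)$ be its unbounded component. By continuity, (22) also holds at $l^+$. Since $l^+$ is not good, we must have $K_{N-1}=4$ there.

Thus $\alpha_N\ge4-\gamma$ at $l^+$, while $\alpha_N\le2\gamma$ for very negative $l$. There is therefore a compact interval $J_N$ of good parameters with $\alpha_N(J_N)=[2,3]$.

On $J_N$ we have $K_{N-1}\in[2-\gamma,3+\gamma]$, so $\zeta_N\in[1,4]$. Moreover $l=s_N+\log\zeta_N$ and $|s_N-s_0+4N|\le\gamma N$. Hence

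$$|J_N|\le N,\qquad \max J_N\to-\infty\quad(N\to\infty). \tag{23}$$

The function $K=e^{4+l-s}z^{-2}$ is convex in $X$, and its derivative has norm at most $5K$ when $z\ge0.99$. By (13) and (22), each of the first $N-1$ cycles multiplies the distance between two members of $J_N$ by at most $2$. The last cycle multiplies it by at most $21$. The members initially differ only in $l$, so

$$\|\Delta X_N\|\le11\cdot2^N|\Delta l| . \tag{24}$$

***Step 4. Reducing the spread of the family***

Fix a small $h>0$. Apply refinement $N$ more times, always with the sign $+$. For $N\le n\le2N$, equation (13) gives

$$\lambda_n\le\nu e^{-(4-\gamma)N+(1+\gamma)(n-N)}\le\nu e^{-2N},\qquad \zeta_n\le4e^{-(n-N)/2}.$$

For large $N$, the cone inequality applies to all these cycles. By (17), (18), (23), and (24),

$$D_{2N}\le11h^{-1}4^N|\Delta l|,\qquad |J_{2N}|\le N8^{-N}.$$

Hence $D_{2N}\le|\Delta l|/|J_{2N}|$ once $11h^{-1}N2^{-N}\le1$. For all sufficiently large $N$, the hypotheses of **Lemma 5** hold with $n_0=2N$ and $J=J_{2N}$.

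***Step 5. Passage to the limit***

Given an admissible $p^*$, take $h_i\to0$ and sufficiently large $N_i\to\infty$. **Lemma 5** supplies parameters $\chi_i$, which tend to zero by (23). By (19) and **Lemma 4(b)**, the corresponding solutions satisfy

$$|\pi\mu^{\chi_i}-p^*|\le C_*h_i,\qquad \|A\mu^{\chi_i}\|\le Ce^{-2N_i}\qquad\text{on }[\theta,T].$$

By (4), a subsequence converges uniformly on $[0,T]$. Its limit proves (b). □

***Proof of Proposition 3***

Choose a small $h$ with $C_*h\le\kappa$, and then let $\chi>0$ be small. Use the clones, as in **Step 1** of the preceding proof, to define initial states with

$$z=1,\qquad p=p^0,\qquad \tau=\beta=0,\qquad \omega=0,\qquad \lambda=\underline\eta/c_1 .$$

The parameter of the family is now $\alpha\in J=[2,3]$.

Two of these states differ only in the masses of one clone and of the $k$-th ordinary action. For small $\chi$, they satisfy

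$$|\Delta\mu(0)|\le|\Delta\alpha|,\qquad \|\Delta Z_0\|\le2\lambda|\Delta\alpha|\le h|\Delta\alpha| .$$

Thus $D_0\le0$, and **Lemma 5** applies with $n_0=0$.

Run its construction for $p^*$ and for $\tilde p^*$, making identical choices whenever the data are identical. By (19) and **Lemma 4(b)**, each cycle lasts at most $C_2\underline\eta$, where $C_2$ depends only on the game and **Assumption 1**.

The choice at section $n$ uses the target path only at times up to $C_2n\underline\eta$. The two constructions therefore agree at every section $n\le t_1/(C_2\underline\eta)$, and neither has stopped by then. Both final intervals lie in a common $J_n$ with $n\ge t_1/(C_2\underline\eta)$. By (17), the two selected solutions satisfy

$$|\mu(0)-\tilde\mu(0)|\le8^{-t_1/(C_2\underline\eta)} .$$

This is the required bound, with $c_0=(\log8)/C_2$. The tracking estimates follow from **Lemma 5**.

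Finally, all cycles of both solutions up to time $T$ start in $\mathcal D$. The resulting bounds on $p,z,L,I$ give a positive lower bound $\underline\mu$ on all masses, independent of $h$ and $\chi$. □
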